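# Necessary and sufficient constraint qualifications for relaxation and penalty approaches to mixed-binary nonlinear programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Herty and Steffensen proved that feasible limit points of a relaxation method and a penalty method for mixed-binary nonlinear programs are stationary under the MPEC-LICQ and a reduced MPEC-CPLD, respectively. For $C^1$ data we replace these assumptions by necessary and sufficient tangency conditions, one for the relaxation and one for each admissible penalty function. Necessity means that, if the condition fails, then local minimizers of the subproblems converge to a nonstationary point for some $C^1$ objective and some parameter sequence. The conditions are strictly weaker than AW-regularity and quasinormality. They reduce to Abadie's condition if the continuous relaxation has a convex feasible set, and on an open dense subset of the feasible points if that set is semialgebraic. We also characterize when the penalty iterates near a feasible point become binary at a finite parameter value.

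**Keywords.** mixed-integer nonlinear programs, complementarity constraints, constraint qualifications, exact penalization

**AMS Subject Classification.** 90C30, 90C11, 90C33

## 1 Introduction

This paper concerns the problem

$$
(MINLP)\qquad \min\ f(z)\quad\text{s.t.}\quad g(z)\ge 0,\quad h(z)=0,\quad y\in\{0,1\}^p, \tag{1}
$$

where $z=(x,y)\in\mathbb R^n\times\mathbb R^p$ and $f,g,h$ are continuously differentiable. Let $F$ be its feasible set, and let

$$
Z=\{z:\ g(z)\ge0,\ h(z)=0,\ 0\le y\le 1\}.
$$

Writing the binary constraint as $0\le y\perp 1-y\ge0$ turns (1) into a mathematical program with complementarity constraints (MPCC). Such reformulations are used in process engineering [22] and as primal heuristics [20]. Constraint qualifications for a related reformulation are studied in [15].

Herty and Steffensen [13] analyse the relaxed and penalized problems

$$
\begin{aligned}
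NLP(\mu)\qquad &\min\ f(z) &&\text{s.t.}\quad z\in Z,\quad \varphi(y_j,1-y_j)\le\mu\quad(j=1,\dots,p),\\
P(\rho)\qquad &\min\ f(z)+\rho\,\Psi(y) &&\text{s.t.}\quad z\in Z .
\end{aligned}
$$

Here $\varphi$ is the Fischer–Burmeister, minimum or natural residual function, and $\Psi$ is a penalty such as $\sum_j\varphi(y_j,1-y_j)$. They show that a feasible limit of stationary points is stationary. For $\mu\to0$ they assume the MPEC-LICQ [13, Theorem 2.3], and for $\rho\to\infty$ a reduced MPEC-CPLD [13, Theorem 3.1]. Results of this type for general MPCCs appear in [21, 16, 14].

Weaker sufficient conditions have since come from sequential optimality conditions. They include cone continuity [7], its MPCC version AW-regularity [6], and a sign-restricted version that also covers quasinormality [1]. For augmented Lagrangian methods that penalize all constraints, weakest conditions are given in [3, 4], and a local error bound suffices. This does not carry over to $P(\rho)$, which keeps the constraints $g,h$ (Example 4.3). Sufficient conditions for methods with such lower-level constraints are developed in [2].

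We determine the exact conditions for both methods of [13].

- For the relaxation, and for each admissible penalty function, we identify the largest cone on which the objective gradient at a feasible limit point must be nonnegative. Stationarity is guaranteed for all $C^1$ objectives if and only if this cone is the linearized cone (Theorems 2.1 and 3.1).
- The intersection of these cones over all admissible penalties has a simple description (Theorem 3.2). It consists of the directions that can be followed, to first order, from all nearby points of $Z$ without making any variable more fractional. Section 3.2 relates it to known conditions.
- We characterize local finite termination (Theorem 3.4). Under the assumptions of [13, Theorem 3.1], the unsquared penalties of that paper already produce binary iterates after finitely many steps (Theorem 3.5 and Remark 3.2).

Our converse statements use either local minimizers and a $C^1$ objective, or vanishing stationarity residuals and a linear objective. We do not claim necessity when only $C^2$ objectives and exact KKT points are allowed. Since the subproblems need not have multipliers under our assumptions, we do not extend the multiplier convergence of [13, Theorem 2.3].

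**Notation.** We write $|\cdot|$ for the Euclidean norm, $B_\delta(a)$ for the closed ball, and $t_\pm=\max(\pm t,0)$. The Bouligand tangent cone to a closed set $S$ is $T_S$, and $A^*=\{v: v^Ta\ge0\ \text{for all } a\in A\}$.

A point $z\in S$ is *$\varepsilon$-stationary* for $\min_S\phi$ if

$$
\operatorname{dist}\big(\nabla\phi(z),T_S(z)^*\big)\le\varepsilon .
$$

KKT points and local minimizers are both $0$-stationary.

Throughout we fix $\bar z=(\bar x,\bar y)\in F$. Replacing $y_j$ by $1-y_j$ where necessary, **we assume $\bar y=0$**. Near $\bar z$, the set $F$ is then given by $c(z)\ge0$ with $c=(g,h,-h,y,-y)$. Let $I=\{i:c_i(\bar z)=0\}$ and

$$
L=\{d:\ \nabla c_i(\bar z)^Td\ge0\ \text{ for } i\in I\}.
$$

We call $\bar z$ *stationary* if $\nabla f(\bar z)\in L^*$. By Farkas' lemma this is the notion used in [13]. Abadie's condition is $T_F(\bar z)=L$.

## 2 The relaxation approach

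The function $t\mapsto\varphi(t,1-t)$ is continuous, symmetric about $1/2$, and strictly increasing on $[0,1/2]$. Hence, for $0<t<1/2$ and $\mu=\varphi(t,1-t)$, the part of the feasible set of $NLP(\mu)$ with $\|y\|_\infty<1/2$ is

$$
Z_t=\{z\in Z:\ \|y\|_\infty\le t\}.
$$

### 2.1 Properties of the relaxed feasible sets

A *test sequence* consists of points $z^k=(x^k,y^k)\in Z$ with $z^k\to\bar z$ and numbers $\tau_k>0$ with $\tau_k\to0$. For a unit vector $d$ and closed sets $S_k\ni z^k$, consider the condition

$$
\operatorname{dist}(z^k+\tau_kd,\ S_k)=o(\tau_k). \tag{2}
$$

**Definition 2.1.** Each of the following cones consists of $0$ and the positive multiples of the unit vectors $d$ that satisfy (2) as indicated.

- $C_R$: for all test sequences, with $S_k=\{z\in Z:\|y\|_\infty\le\|y^k\|_\infty\}$.
- $C_\le$: for all test sequences, with $S_k=\{z\in Z: y\le y^k\}$.
- $C_F$: for all test sequences in $F$, with $S_k=F$.

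Thus $C_F$ is the Clarke tangent cone of $F$ at $\bar z$, and

$$
C_\le\subseteq C_R\subseteq C_F\subseteq T_F(\bar z)\subseteq L. \tag{3}
$$

Our arguments are modelled on the polarity between Clarke tangents and limiting normals [18, Theorem 6.28]. The next two lemmas supply its two directions.

**Lemma 2.1.** *Let $\bar\tau_k>0$, and suppose that (2) holds for every choice of $\tau_k\in(0,\bar\tau_k]$. Then there are $e^k\in T_{S_k}(z^k)$ with $e^k\to d$.*

*Proof.* For a closed set $S$, a point $a\in S$ and any vector $d$, compactness of bounded sets of difference quotients gives

$$
\operatorname{dist}(d,T_S(a))\le\liminf_{\tau\downarrow0}\ \operatorname{dist}(a+\tau d,S)/\tau. \tag{4}
$$

So we can choose $\tau_k\le\bar\tau_k$ with

$$
\operatorname{dist}(d,T_{S_k}(z^k))\le \operatorname{dist}(z^k+\tau_kd,S_k)/\tau_k+1/k .
$$

The right-hand side tends to zero. □

If (2) fails, then after passing to a subsequence there is an $\epsilon\in(0,1/4]$ with

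$$
S_k\cap D_k=\emptyset,\qquad D_k:=B_{4\epsilon\tau_k}(z^k+\tau_kd). \tag{5}
$$

The second lemma turns such a gap into a stationary point. Its proof follows the pattern of the mean value inequalities in [10].

**Lemma 2.2.** *Let $S$ be closed, $a\in S$, $|d|=1$, $\tau>0$ and $0<\epsilon\le1/4$. Let $q$ be $C^1$ near $B_{2\tau}(a)$, with $q(a)=0$ and*

$$
q\ge-\epsilon\tau\ \text{ on } S\cap B_{2\tau}(a),\qquad q\ge\tau\ \text{ on } S\cap B_{4\epsilon\tau}(a+\tau d).
$$

*Then there are $u\in S\cap B_{2\tau}(a)$ and $v$ such that*

$$
|v|\le1,\qquad v^Td\le-\epsilon,\qquad v+\nabla q(u)\in T_S(u)^*.
$$

*Proof.* Let $(u,\bar s)$ minimize

$$
H(z,s)=\sqrt{|z-a-sd|^2+\epsilon^2\tau^2}+q(z)-\epsilon s
$$

over $(S\cap B_{2\tau}(a))\times[0,\tau]$. The minimum is at most $H(a,0)=\epsilon\tau$. On the other hand:

- if $|z-a|=2\tau$, then $H\ge\tau-2\epsilon\tau\ge2\epsilon\tau$;
- if $s=\tau$ and $|z-a-\tau d|>4\epsilon\tau$, then $H\ge2\epsilon\tau$;
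- if $s=\tau$ and $|z-a-\tau d|\le4\epsilon\tau$, then $H\ge\tau$.

Hence $|u-a|<2\tau$ and $\bar s<\tau$. Put

$$
v=\frac{u-a-\bar sd}{\sqrt{|u-a-\bar sd|^2+\epsilon^2\tau^2}} .
$$

Optimality in $z$ gives $v+\nabla q(u)\in T_S(u)^*$. Optimality in $s$ gives $-v^Td-\epsilon\ge0$. □

### 2.2 Convergence of the relaxation method

**Theorem 2.1.**

1. *Let $0<\mu_k\to0$ and $\varepsilon_k\to0$. If $z^k$ is $\varepsilon_k$-stationary for $NLP(\mu_k)$ and $z^k\to\bar z$, then $\nabla f(\bar z)^Td\ge0$ for all $d\in C_R$.*
2. *If $d\notin C_R$, there are a $C^1$ objective $f$ with $\nabla f(\bar z)^Td<0$, parameters $0<\mu_k\to0$, and local minimizers of $NLP(\mu_k)$ that converge to $\bar z$.*
3. *The point $\bar z$ is stationary for every $C^1$ objective that admits a sequence as in part 1 if and only if $C_R=L$. The equivalence remains true if only local minimizers are admitted, or if only linear objectives are admitted.*

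*Proof.* For part 1, write $\mu_k=\varphi(t_k,1-t_k)$ with $t_k\to0$. There are $v^k\in T_{Z_{t_k}}(z^k)^*$ with $v^k\to\nabla f(\bar z)$. The sets $S_k$ in the definition of $C_R$ are contained in $Z_{t_k}$. For a unit vector $d\in C_R$, Lemma 2.1 with $\bar\tau_k=1/k$ therefore gives $e^k\in T_{Z_{t_k}}(z^k)$ with $e^k\to d$. Now pass to the limit in $(v^k)^Te^k\ge0$.

For part 2, let $|d|=1$ and take a test sequence satisfying (5). Since $D_k$ is compact, there is a $t_k$ with

$$
\|y^k\|_\infty<t_k<\|y^k\|_\infty+1/k,\qquad Z_{t_k}\cap D_k=\emptyset .
$$

Apply Lemma 2.2 with $S=Z_{t_k}$, $a=z^k$, $\tau=\tau_k$ and $q=0$. Along a subsequence we obtain

$$
u^k\to\bar z,\qquad v^k\in T_{Z_{t_k}}(u^k)^*,\qquad v^k\to v,\qquad v^Td\le-\epsilon .
$$

If $u^k\ne\bar z$ infinitely often, Lemma A.1(1) provides $f$. Otherwise $v\in T_F(\bar z)^*$, because $T_F(\bar z)\subseteq T_{Z_{t_k}}(\bar z)$, and Lemma A.1(2) provides $f$.

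For part 3, sufficiency is part 1. Necessity follows from part 2 with $d\in L\setminus C_R$. The local minimizers $z^k$ obtained there are also $\varepsilon_k$-stationary for the linear objective $\nabla f(\bar z)^Tz$, with $\varepsilon_k=|\nabla f(z^k)-\nabla f(\bar z)|\to0$. □

## 3 The penalty approach

We write $\Psi(z)$ for $\Psi(y)$ when convenient.

**Assumptions 3.1.** A penalty function $\Psi$ is called *admissible* if the following hold.

1. It is continuous and nonnegative on $[0,1]^p$, and vanishes there exactly on $\{0,1\}^p$.
2. It is $C^1$ near $0$, and $\partial_j\Psi(y)>0$ for all small $y\ge0$ with $y_j>0$.

We call it *sharp* if, in addition, $\partial_j\Psi(0)>0$ for all $j$.

Every continuous function that satisfies [13, Assumptions 3.1] and is $C^1$ near $\bar y$ is admissible, by parts (1), (2c) and (3) of those assumptions. The penalties $\sum_j\varphi(y_j,1-y_j)$ and $\sum_jy_j(1-y_j)$ are sharp. The squared penalty $\sum_j\varphi(y_j,1-y_j)^2$ is admissible but not sharp.

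### 3.1 Stationarity of limit points

For large $\rho$, a stationary point can occur only where $\Psi$ is hard to decrease. Condition (2) therefore has to be tested only at such points.

**Definition 3.1.** A test sequence is *stalled* if

$$
\Psi(z^k)-\min_{Z\cap B_{2\tau_k}(z^k)}\Psi=o(\tau_k). \tag{6}
$$

The cone $C_\Psi$ consists of $0$ and the positive multiples of the unit vectors that satisfy (2) for all stalled test sequences, with $S_k=\{z\in Z:\Psi(z)\le\Psi(z^k)\}$.

An admissible $\Psi$ is nondecreasing in each variable for small $y\ge0$, and test sequences in $F$ are stalled. Hence

$$
C_\le\subseteq C_\Psi\subseteq C_F. \tag{7}
$$

We will twice use the following consequence of the definition of $T_Z$. If $a\in Z$ is near $\bar z$, $\nabla\Psi(a)^Te\ge-\alpha|e|$ for all $e\in T_Z(a)$, and $\beta>\alpha$, then

$$
\Psi(z)\ge\Psi(a)-\beta|z-a|\qquad\text{for all } z\in Z \text{ near } a. \tag{8}
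$$

**Theorem 3.1.** *Let $\Psi$ be admissible.*

1. *Let $\rho_k\to\infty$ and $\varepsilon_k\to0$. If $z^k$ is $\varepsilon_k$-stationary for $P(\rho_k)$ and $z^k\to\bar z$, then $\nabla f(\bar z)^Td\ge0$ for all $d\in C_\Psi$.*
2. *If $d\notin C_\Psi$, there are a $C^1$ objective $f$ with $\nabla f(\bar z)^Td<0$, parameters $\rho_k\to\infty$, and local minimizers of $P(\rho_k)$ that converge to $\bar z$.*
3. *The point $\bar z$ is stationary for every $C^1$ objective that admits a sequence as in part 1 if and only if $C_\Psi=L$. The equivalence remains true if only local minimizers are admitted, or if only linear objectives are admitted.*

*Proof.* In part 1 there are $v^k\to\nabla f(\bar z)$ with

$$
v^k+\rho_k\nabla\Psi(z^k)\in T_Z(z^k)^*. \tag{9}
$$

Thus (8) holds at $a=z^k$ with $\beta_k=(|v^k|+1)/\rho_k$, on some ball $B_{2\bar\tau_k}(z^k)$ with $\bar\tau_k\le1/k$. Since $\beta_k\to0$, every choice of $\tau_k\in(0,\bar\tau_k]$ gives a stalled test sequence.

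For a unit vector $d\in C_\Psi$, Lemma 2.1 now gives $e^k\in T_{S_k}(z^k)$ with $e^k\to d$. These vectors lie in $T_Z(z^k)$ and satisfy $\nabla\Psi(z^k)^Te^k\le0$. By (9), $(v^k)^Te^k\ge0$, and part 1 follows in the limit.

For part 2, let $|d|=1$ and take a stalled test sequence satisfying (5). Write the left-hand side of (6) as $\sigma_k\tau_k$, so that $0\le\sigma_k\to0$. Define

$$
\alpha_k=\frac{\epsilon}{\sigma_k+1/k},\qquad \Delta_k=\Psi-\Psi(z^k),\qquad q_k=\alpha_k\Delta_k+R_k(\Delta_k)_+^2,
$$

with $R_k>0$. Then $q_k(z^k)=0$ and $q_k\ge-\epsilon\tau_k$ on $Z\cap B_{2\tau_k}(z^k)$. By (5), $\Delta_k$ is positive on the compact set $Z\cap D_k$. So $q_k\ge\tau_k$ on that set if $R_k$ is large enough.

Apply Lemma 2.2 with $S=Z$. At the resulting point $u^k$ we have $\nabla q_k(u^k)=\rho_k\nabla\Psi(u^k)$ with $\rho_k\ge\alpha_k\to\infty$. Along a subsequence,

$$
u^k\to\bar z,\qquad v^k+\rho_k\nabla\Psi(u^k)\in T_Z(u^k)^*,\qquad v^k\to v,\qquad v^Td\le-\epsilon .
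$$

If $u^k\neq\bar z$ infinitely often, apply Lemma A.1(1) to the functions $\rho_k\Psi$. Otherwise $v\in T_F(\bar z)^*$, since vectors in $T_F(\bar z)$ lie in $T_Z(\bar z)$ and have zero $y$-part. In that case apply Lemma A.1(2).

Part 3 follows as in Theorem 2.1. □

By parts 1 and 2, $C_\Psi$ is the dual cone of the set of all gradients $\nabla f(\bar z)$ that can occur in part 1. In particular it is closed and convex. The same holds for $C_R$.

The result [13, Theorem 3.1] covers a whole class of penalties at once. The next theorem shows that the exact condition for this is $C_\le=L$.

**Theorem 3.2.** *The cone $C_\le$ is the intersection of the cones $C_\Psi$ over all admissible $\Psi$. It suffices to intersect over the $C^1$ penalties that satisfy [13, Assumptions 3.1].*

*Proof.* One inclusion is (7). For the other, let $d\notin C_\le$ be a unit vector and take a test sequence satisfying (5). Apply Lemma 2.2 with $S=Z$ and $q=R_k|(y-y^k)_+|^2$, where $R_k$ is large. Along a subsequence we obtain $u^k=(\xi^k,\eta^k)\to\bar z$ and $w^k\ge0$ with

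$$
v^k+(0,w^k)\in T_Z(u^k)^*,\qquad v^k\to v,\qquad v^Td<0. \tag{10}
$$

We construct a penalty whose scaled gradients reproduce $w^k$. Adding $1/k$ to each component of $w^k$ and subtracting it from the corresponding component of $v^k$, we may assume $w^k>0$. After passing to a further subsequence, $J=\{j:\eta^k_j>0\}$ does not depend on $k$, and for $j\in J$ the numbers $\eta_j^k<1/2$ decrease strictly. Choose $\rho_k\to\infty$ so fast that, for every $j$, the numbers $w_j^k/\rho_k$ are at most $1$ and decrease to $0$.

Define $C^1$ functions $\theta_j$ on $(-\infty,t_j]$ as follows.

- For $j\notin J$, let $t_j=1/4$ and $\theta_j(t)=t$.
- For $j\in J$, let $t_j=\eta_j^1$ and $\theta_j=0$ on $(-\infty,0]$. On $(0,t_j]$, let $\theta_j'$ be the piecewise linear interpolant of the values $\theta_j'(\eta_j^k)=w_j^k/\rho_k$.

In both cases $\theta_j'$ is positive and nondecreasing on $(0,t_j]$. Put $\chi_j(t)=\theta_j(t)/(1-t)$ for $t\le t_j$, continue $\chi_j$ by its tangent line beyond $t_j$, and set

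$$
\Psi(y)=\sum_j\chi_j(y_j)(1-y_j).
$$

This function is admissible. Moreover $\chi_j(0)=0$, $\chi_j'>0$ on $(0,1]$, and $\chi_j/\chi_j'\le\theta_j/\theta_j'\le t$ on $(0,t_j]$. Hence $\sum_j\chi_j(a_j)b_j$ satisfies [13, Assumptions 3.1]. As for the squared penalties, the quotients in those assumptions are taken where they are defined.

The vector $\rho_k\nabla_y\Psi(\eta^k)-w^k$ is nonnegative, and it is supported on indices with $\eta^k_j=0$. Tangent vectors to $Z$ at $u^k$ are nonnegative in these components. So (10) gives

$$
v^k+\rho_k\nabla\Psi(u^k)\in T_Z(u^k)^* .
$$

Theorem 3.1(1), applied to $f(z)=v^Tz$, shows that $d\notin C_\Psi$. □

### 3.2 Verification of the conditions

By (3) and (7), the equality $C_\le=L$ suffices for the relaxation and for all admissible penalties.

Recall that *cone continuity* means that the cone generated by $\nabla c_i(z)$, $i\in I$, is outer semicontinuous at $\bar z$. It coincides with AW-regularity here because there are no biactive indices. It follows from the CPLD for the system $g\ge0$, $h=0$, $y=0$ [7], and hence from either assumption of [13].

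*Quasinormality* means that there is no $\lambda\ge0$, $\lambda\neq0$, with $\sum_i\lambda_i\nabla c_i(\bar z)=0$ for which some sequence $u^k\to\bar z$ satisfies $c_i(u^k)<0$ whenever $\lambda_i>0$.

The hypothesis of the next result is a variant of the condition in [1].

**Proposition 3.1.** *Suppose that $v\in L^*$ whenever*

$$
u^k\to\bar z,\qquad \lambda^k\ge0,\qquad \lambda_i^k=0\ \text{ unless } c_i(u^k)<0,\qquad \sum_i\lambda_i^k\nabla c_i(u^k)\to v. \tag{11}
$$

*Then $C_\le=L$. The hypothesis holds under cone continuity and under quasinormality.*

*Proof.* Suppose that $d\in L\setminus C_\le$ is a unit vector, and take a test sequence satisfying (5). The function

$$
q=R_k\big(|g_-|^2+|h|^2+|y_-|^2+|(y-y^k)_+|^2\big)
$$

vanishes exactly on $S_k$. For large $R_k$, Lemma 2.2 applies with $S=\mathbb R^{n+p}$ and gives $v^k=-\nabla q(u^k)$. Since $y^k\ge0$, this is a nonnegative combination of gradients $\nabla c_i(u^k)$ with $c_i(u^k)<0$. A cluster point $v$ therefore lies in $L^*$. This contradicts $v^Td\le-\epsilon$.

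Cone continuity implies the hypothesis directly. Under quasinormality the multipliers in (11) are bounded, since otherwise a cluster point of $\lambda^k/|\lambda^k|$ along a divergent subsequence would violate the definition. Passing to the limit then gives $v\in L^*$. □

The next two results need no constraint qualification.

**Proposition 3.2.** *If $Z$ is convex, then $C_\le=T_F(\bar z)$.*

*Proof.* Let $z'=(x',0)\in Z$ with $\delta=|z'-\bar z|>0$, and put $d=(z'-\bar z)/\delta$. For a test sequence and large $k$, the point $z^k+(\tau_k/\delta)(z'-z^k)$ lies in $Z$ and has $y$-part at most $y^k$. Its distance from $z^k+\tau_kd$ is $\tau_k|z^k-\bar z|/\delta=o(\tau_k)$. Thus $d\in C_\le$.

Such directions generate a dense subcone of $T_F(\bar z)$, and $C_\le$ is closed by Theorem 3.2. □

We now let $\bar z$ vary and write $C_\le(\bar z)$. "Definable" refers to an o-minimal structure on the real field; semialgebraic sets are an example. We use four standard facts from [12]:

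- definable choice;
- $C^1$ cell decomposition;
- definable functions of one variable have one-sided limits in $[-\infty,\infty]$;
- $\dim(\operatorname{cl}A\setminus A)<\dim A$ for nonempty definable $A$.

**Theorem 3.3.** *If $Z$ is definable, then $F$ has a finite partition into $C^1$ manifolds $M$ such that $T_M(\bar z)\subseteq C_\le(\bar z)$ for all $\bar z\in M$. In particular, $C_\le(\bar z)=T_F(\bar z)$ on a relatively open and dense subset of $F$.*

*Proof.* The binary vectors can be treated separately, so consider $F_0=\{z\in Z:y=0\}$. Let $G(\bar z)$ be the set of limits of vectors $v^k$ with $v^k+(0,w^k)\in T_Z(u^k)^*$, where $w^k\ge0$, $u^k\in Z$ and $u^k\to\bar z$. The graph of $G$ is definable, and (10) shows that $G(\bar z)^*\subseteq C_\le(\bar z)$.

We claim that, for each definable $C^1$ cell $M\subseteq F_0$ of dimension $\ell\ge1$, the points at which $G$ is not orthogonal to $T_M$ form a set of dimension less than $\ell$.

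The claim yields the partition. Decompose $F_0$ into cells, remove from each cell the closure of its exceptional set, and repeat on the removed parts. By the last of the four facts, the points near which $F$ coincides with a single manifold of the partition form an open dense subset of $F$. There $T_F=T_M$, so the final assertion follows from (3).

Suppose that the claim is false. Then there are an open box $U\subseteq\mathbb R^\ell$, a definable $C^1$ map $\pi:U\to M$, an index $i$, and a definable selection $\bar v(s)\in G(\pi(s))$ such that

$$
\bar v(s)^T\partial_i\pi(s)\ne0\qquad\text{for all } s\in U. \tag{12}
$$

Choose definable maps $z=(x,y)$, $v$ and $w$ on $U\times(0,t_0)$ with

$$
z\in Z,\quad w\ge0,\quad v+(0,w)\in T_Z(z)^*,\quad |z(s,t)-\pi(s)|+|v(s,t)-\bar v(s)|\le t .
$$

By cell decomposition we may shrink $U$ and $t_0$ so that $z$ is $C^1$ and each $\partial_ty_j$ has constant sign. Since $0\le y_j\le t$, either $y_j\equiv0$, or both $y_j$ and $\partial_ty_j$ are positive. Let $J$ be the set of indices of the second kind. The vectors $\pm\partial_tz$ and $\pm\partial_iz$ are tangent to $Z$, so

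$$
v^T\partial_tz+\sum_{j\in J}w_j\,\partial_ty_j=0,\qquad v^T\partial_iz+\sum_{j\in J}w_j\,\partial_iy_j=0. \tag{13}
$$

For fixed $s$, each component of $\partial_tz$ has a limit as $t\downarrow0$. This limit is finite because $|z-\pi|\le t$. The terms $w_j\partial_ty_j$ are nonnegative, so the first equation of (13) shows that *each of them* stays bounded as $t\downarrow0$.

For integers $m>1/t_0$, both signs, $j\in J$ and every component $l$, consider the sets

$$
\begin{aligned}
A&=\{s\in U:\ \pm m\,\partial_iy_j(s,t)\ge\partial_ty_j(s,t)\ \text{ for all } 0<t<1/m\},\\
A'&=\{s\in U:\ \pm m\,\partial_i(z_l-\pi_l)(s,t)\ge1\ \text{ for all } 0<t<1/m\}.
\end{aligned}
$$

They are closed in $U$, and we show that they have empty interior. Suppose that $s$ is interior to $A$, and let $e_i$ be the $i$-th unit vector. For small $t$, the function $\sigma\mapsto y_j(s\pm m\sigma e_i,\,t-\sigma)$ is then nondecreasing on $[0,t)$. This is impossible, because it is positive at $0$ and tends to $0$ as $\sigma\uparrow t$. If $A'$ had an interior point, integration along a fixed segment in direction $e_i$ would contradict $|z-\pi|\le t$ as $t\downarrow0$.

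By Baire's theorem, some $s\in U$ lies in none of these countably many sets. At this $s$, the limits of $\partial_iy_j/\partial_ty_j$ and $\partial_i(z_l-\pi_l)$ as $t\downarrow0$ exist in $[-\infty,\infty]$, and they must be zero. The second equation of (13) now gives

$$
\bar v(s)^T\partial_i\pi(s)=-\lim_{t\downarrow0}\sum_{j\in J}(w_j\,\partial_ty_j)\,\frac{\partial_iy_j}{\partial_ty_j}=0,
$$

which contradicts (12). □

**Remark 3.1.** The technique comes from Thom stratifications of a single definable function [17]. Schechtman [19] uses such stratifications to describe gradient limits of definable one-parameter families. Here the sign of $w$ lets one partition serve the relaxation and all admissible penalties, definable or not.

Cone continuity has no comparable property. For $h=y_2-xy_1$, Abadie's condition holds at every point $(x,0,0)$. Cone continuity fails at all of them, because $\nabla h$, $\nabla y_1$ and $\nabla y_2$ span $\mathbb R^3$ whenever $y_1\ne0$.

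### 3.3 Feasibility of limit points and finite termination

Descent conditions such as (a) below are classical sufficient conditions for exactness [11]. For local termination with all $C^1$ objectives, (a) is also necessary.

**Theorem 3.4.** *For an admissible $\Psi$, the following statements are equivalent.*

*(a) There are $\gamma>0$ and an open neighbourhood $U$ of $\bar z$ such that each $z\in(Z\setminus F)\cap U$ has a unit vector $e\in T_Z(z)$ with $\nabla\Psi(z)^Te\le-\gamma$.*

*(b) For every $C^1$ objective there are $\bar\rho$ and a neighbourhood of $\bar z$ in which all $1$-stationary points of $P(\rho)$, $\rho\ge\bar\rho$, belong to $F$.*

*(c) Statement (b) holds with local minimizers in place of $1$-stationary points.*

*If they hold, then $C_\Psi=C_F$.*

*Proof.* Assume (a), with $U$ bounded. At a $1$-stationary point $z\in U\setminus F$, testing with $e$ gives $\rho\gamma\le|\nabla f(z)|+1$. This proves (b), and (b) implies (c).

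Suppose that (a) fails. Then there are $z^k\in Z\setminus F$ with $z^k\to\bar z$ and $\nabla\Psi(z^k)^Te\ge-k^{-2}|e|$ on $T_Z(z^k)$. Choose $\delta_k\in(0,1/k]$ so that $B_{\delta_k}(z^k)$ misses $F$ and (8) holds on it with $\beta=2k^{-2}$. On $Z\cap B_{\delta_k}(z^k)$ consider

$$
\Psi(z)+4k^{-2}\sqrt{|z-z^k|^2+\delta_k^2/16}.
$$

This function equals $\Psi(z^k)+k^{-2}\delta_k$ at the centre and is at least $\Psi(z^k)+2k^{-2}\delta_k$ on the sphere. So it has a minimizer $u^k\notin F$ in the open ball, and

$$
v^k+k\nabla\Psi(u^k)\in T_Z(u^k)^*\qquad\text{for some } v^k \text{ with } |v^k|\le4/k .
$$

Lemma A.1(1) now gives an objective that violates (c).

Finally, assume (c) and suppose that $d\in C_F\setminus C_\Psi$ is a unit vector. The local minimizers $z^k$ from Theorem 3.1(2) eventually lie in $F$, so $\nabla f(z^k)\in T_F(z^k)^*$. Lemma 2.1 gives $\nabla f(\bar z)^Td\ge0$, a contradiction. □

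Under (a), every cluster point near $\bar z$ of stationary points of $P(\rho_k)$, $\rho_k\to\infty$, is feasible, since $F$ is closed. In [13, Lemma 3.1] this conclusion is derived from the MPEC-LICQ.

Condition (a) takes a familiar form when the continuous relaxation is well behaved. Put $r=|g_-|+|h|+|y_-|$, and consider the following error bounds for $z$ near $\bar z$, each with some constant $\kappa$:

$$
\operatorname{dist}(z,Z)\le\kappa\, r(z), \tag{14}
$$

$$
\operatorname{dist}(z,F)\le\kappa\,\big(r(z)+|y|\big). \tag{15}
$$

The next proof combines a subsmoothness argument [8] with the usual passage from slopes to error bounds [9].

**Theorem 3.5.** *Let $\Psi$ be sharp and assume (14). Then the statements of Theorem 3.4 hold if and only if (15) holds. In that case $C_\Psi=C_R=L$.*

*Proof.* Assume (15). For $z\in Z\setminus F$ near $\bar z$, let $z'$ be a nearest point of $F$. Its $y$-part is zero, and $|z'-z|\le\kappa|y|$. For every component $\phi$ of $(g,h,y)$, the mean value theorem gives

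$$
\big|\phi(z+s(z'-z))-(1-s)\phi(z)-s\phi(z')\big|\le s\cdot o(|y|)
$$

as $z\to\bar z$, uniformly in $s\in[0,1]$. Hence $r(z+s(z'-z))\le s\cdot o(|y|)$. By (14) and (4), there is an $e\in T_Z(z)$ with $e=z'-z+o(|y|)$.

Thus $|e|\le(\kappa+1)|y|$, and the $y$-part of $e$ is $-y+o(|y|)$. Since $\Psi$ is sharp, (a) follows. The same vector shows that (a) also holds for $\|y\|_\infty$ in place of $\Psi$, with the directional derivative in place of the gradient.

Next, let $\theta$ be $\Psi$ or $\|y\|_\infty$, and suppose that it satisfies (a). We claim that, for $z\in Z$ near $\bar z$ and all $t\ge0$,

$$
\operatorname{dist}\big(z,\{z'\in Z:\theta(z')\le t\}\big)\le\frac2\gamma\,(\theta(z)-t)_+ . \tag{16}
$$

Let $z'$ minimize $(\theta-t)_++\frac\gamma2|\cdot-z|$ over $Z$. Comparison with $z$ bounds $|z'-z|$ by the right-hand side of (16), so $z'\in U$. If $\theta(z')>t$, the direction from (a) would decrease the minimized function. Hence $\theta(z')\le t$, which proves (16).

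With $\theta=\Psi$ and $t=0$, (16) gives $\operatorname{dist}(z,F)=O(|y|)$ for $z\in Z$ near $\bar z$. Together with (14), this shows that (a) implies (15).

Finally, assume (15) and let $d\in L$ be a unit vector. Its $y$-part is zero, and $r(z^k+\tau_kd)=o(\tau_k)$ for every test sequence. By (14), there is a point of $Z$ within $o(\tau_k)$ of $z^k+\tau_kd$. Applying (16) to this point, with $\theta=\|y\|_\infty$ and $t=\|y^k\|_\infty$, proves (2). Hence $C_R=L$. By (3) and Theorem 3.4, also $C_\Psi=C_F=L$. □

**Remark 3.2.** The reduced MPEC-CPLD of [13] is the CPLD for the system $g\ge0$, $h=0$, $y=0$. It implies the CPLD for $g\ge0$, $h=0$, $y\ge0$. For $C^2$ data the CPLD implies a local error bound [5], so both (14) and (15) hold. With a sharp penalty, the convergent subsequence in [13, Theorem 3.1] is therefore feasible for (1) from some index on.

## 4 Examples

In all examples $\bar z=0$.

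**Example 4.1 (a perspective constraint).** Consider

$$
x_2y-x_1^2\ge0,\qquad x_2\ge0,\qquad -y\le x_1\le y .
$$

The set $Z$ is convex, and $T_F(0)=L=\{0\}\times\mathbb R_+\times\{0\}$. By Proposition 3.2, $C_\le=L$.

At $u^k=(0,k^{-2},-k^{-1})$ the first constraint is violated, and $k$ times its gradient tends to $(0,-1,0)\notin L^*$. So the hypothesis of Proposition 3.1 fails. Consequently AW-regularity, quasinormality and both assumptions of [13] fail. The bound (14) fails as well, along the points $(s,0,s)$ with $s\downarrow0$.

**Example 4.2 (the choice of method matters).** Let $h=xy$, so that $C_F=L=\mathbb R\times\{0\}$. Nonbinary points of $Z$ have $x=0$ and admit the tangent vector $(0,-1)$. By Theorem 3.4, $C_\Psi=L$ for every sharp penalty.

The test sequence $z^k=(0,1/k)$, $\tau_k=k^{-2}$ shows that $C_R=\{0\}$. It also gives $C_\Psi=\{0\}$ for the squared penalties, because every test sequence is stalled when $\nabla\Psi(0)=0$.

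**Example 4.3 (an error bound alone is not enough).** Let $h=y(y-x^2)$. Then $L=\mathbb R\times\{0\}$, and (15) holds because $\operatorname{dist}(z,F)=|y|$ near $0$.

Take $z^k=(\pm1/k,1/k^2)$ and $\tau_k=k^{-3}$. For large $k$, the set $Z\cap B_{2\tau_k}(z^k)$ is an arc of the parabola on which $y$ varies by $O(\tau_k/k)$. Both sequences are therefore stalled. Increasing $|x|$ along the arc increases $y$, so (2) fails for $d=(\pm1,0)$. Hence $C_R=C_\Psi=\{0\}$ for every admissible $\Psi$.

## 5 Summary

For $C^1$ data, stationarity of a feasible limit point is guaranteed for all $C^1$ objectives exactly when $C_R=L$ in the relaxation approach, and exactly when $C_\Psi=L$ in the penalty approach with an admissible $\Psi$. The exact condition for all admissible penalties together is $C_\le=L$. Even this strongest of the three conditions is strictly weaker than AW-regularity and quasinormality. If the continuous relaxation has a local error bound, then sharp penalties terminate finitely near $\bar z$ for all $C^1$ objectives exactly when the system with fixed binary variables has one too.

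## Appendix

The objectives in the converse statements come from the lemma below. It rests on the gradient characterization of regular normals [18, Theorem 6.11]: if $u\in S$ and $\nu\in T_S(u)^*$, then there is a $C^1$ function on the whole space whose gradient at $u$ is $\nu$ and whose unique minimizer over $S$ is $u$.

**Lemma A.1.**

1. *Let $S_k$ be closed, $u^k\in S_k\setminus\{\bar z\}$, $u^k\to\bar z$ and $v^k\to v$. Let $q_k$ be $C^1$ near $u^k$, with $v^k+\nabla q_k(u^k)\in T_{S_k}(u^k)^*$. Then there is a $C^1$ function $f$ with $\nabla f(\bar z)=v$ such that $u^k$ is a local minimizer of $f+q_k$ over $S_k$ for infinitely many $k$.*
2. *If $v\in T_F(\bar z)^*$, there is a $C^1$ function $f$ with $\nabla f(\bar z)=v$ and the following property. For any $0<\mu_k\to0$, any $\rho_k\to\infty$ and any admissible $\Psi$, the point $\bar z$ is a limit of local minimizers of $NLP(\mu_k)$ and a limit of local minimizers of $P(\rho_k)$.*

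*Proof.* For part 1, pass to a subsequence of distinct points. Choose a $C^1$ function $\phi_k$ that is minimized over $S_k$ at $u^k$ and has gradient $v^k+\nabla q_k(u^k)$ there. Set

$$
b_k(z)=\phi_k(z)-q_k(z)-v^Tz-\text{const},
$$

with the constant chosen so that $b_k(u^k)=0$. Then $\nabla b_k(u^k)=v^k-v$.

Choose $\delta_k\in(0,1)$ so that the balls $B_{\delta_k}(u^k)$ are disjoint, miss $\bar z$, and satisfy $|\nabla b_k|\le\omega_k:=|v^k-v|+1/k$ on the $k$-th ball. On that ball we then have $|b_k|\le\omega_k\delta_k$. Let $\zeta$ be a smooth function that is supported in the open unit ball and equals $1$ near $0$. Define

$$
f(z)=v^Tz+\sum_k\zeta\big((z-u^k)/\delta_k\big)\,b_k(z).
$$

The $k$-th summand has $C^1$ norm $O(\omega_k)$. Since the supports are disjoint and $\omega_k\to0$, the series converges in $C^1$. Each summand vanishes near $\bar z$, so $\nabla f(\bar z)=v$. Near $u^k$, the function $f+q_k$ differs from $\phi_k$ by a constant.

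For part 2, choose $f$ with $\nabla f(\bar z)=v$ whose unique minimizer over $F$ is $\bar z$. Let $z^k$ solve the respective subproblem with the additional constraint $z\in B_1(\bar z)$. Comparison with $\bar z$ gives $f(z^k)\le f(\bar z)$, and in the penalty case also $\Psi(z^k)=O(1/\rho_k)$. In both cases every cluster point lies in $F$ and has value at most $f(\bar z)$. Hence $z^k\to\bar z$, and the additional constraint is eventually inactive. □
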